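# Short Proofs for the Price of Fairness in Allocating Resources with Uncertain Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fixed budget is divided among groups whose demands are random, giving every group the same probability of service can reduce the expected number of people served. Donahue and Kleinberg bounded this loss, the Price of Fairness, in three settings. Their most involved theorem states that for $N$ groups with power law demands it is at most $N H_N$, where $H_N$ is the $N$th harmonic number.

Here, we prove that theorem with one application of Jensen's inequality. The proof takes a few lines and gives the stronger bound $N$, which we show is best possible. We also give short, self-contained proofs of their other two upper bounds: $1/\alpha$ for arbitrary distributions when service probabilities may differ by $\alpha$, and $1$ for distributions that are rescalings of one another.

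## 1 Introduction

A planner who must commit resources before demand is known has two natural goals. One is *utilization*, the expected number of people served. The other is *fairness*: a person in need should have about the same chance of being served in every group. Elzayn et al. [5] studied this tension in a learning setting. They measured it by the *Price of Fairness* (PoF), the ratio of the best utilization overall to the best utilization of a fair allocation.

Donahue and Kleinberg [4] studied the problem for known demand distributions. They call an allocation $\alpha$-fair if the groups' service probabilities differ by at most $\alpha$. For fractional allocations, they proved three theorems:

1. For arbitrary distributions, the PoF is at most $1/\alpha$.
2. For distributions that differ only in scale, the PoF is $1$.
3. For $N$ power law distributions, the PoF is at most $NH_N$, whatever the exponents, the budget and $\alpha$.

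The third has the longest proof, and we treat it as the main theorem. That proof characterizes the optimal allocation through the Karush–Kuhn–Tucker (KKT) conditions and bounds each of its coordinates. It then splits the PoF into $N$ ratios and controls each with L'Hôpital's rule and its monotone variant. We know of no other proof in the literature.

**The present work: Bounding the optimum without finding it.** Our proof compares every allocation with a single group, the one with the heaviest tail. That group makes the best use of any given amount of resource. By concavity, no allocation can yield more than $N$ times what this group would get from an equal share of the budget. A perfectly fair allocation gives it at least an equal share, so the PoF is at most $N$.

This argument is Theorem 3 in Section 6, and it relies only on identity (1) below. Theorem 4 shows that $N$ cannot be improved. Sections 4 and 5 reprove the other two theorems, using the intermediate value theorem and Jensen's inequality respectively. No result from [4] is assumed.

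**Important limitations.** Our results concern fractional allocations. We do not revisit the examples in [4] showing that the PoF is unbounded for integer allocations, or for general distributions at $\alpha=0$. The bound $N$ holds for every $\alpha$, but we claim tightness only at $\alpha=0$.

## 2 Motivating example

Take two groups and a budget of $4$. Suppose demand exceeds $x$ with probability $(1+x)^{-2}$ in the first group and $(1+x)^{-3}$ in the second. The mean demands are $1$ and $1/2$. With $x$ units of resource, the groups serve on average

$$u_1(x)=1-\frac{1}{1+x},\qquad u_2(x)=\frac12\left(1-\frac{1}{(1+x)^2}\right)$$

people. The allocation $(3,1)$ meets $3/4$ of the expected demand in each group, so it is perfectly fair. Its utilization is $9/8$. It is not optimal, since $(5/2,3/2)$ has the slightly larger utilization $397/350$.

We can bound the loss without computing the optimum. Since $u_2\le u_1$ and $u_1$ is concave and increasing, every split $v_1+v_2=4$ satisfies

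$$u_1(v_1)+u_2(v_2)\le u_1(v_1)+u_1(v_2)\le 2u_1(2)\le 2u_1(3).$$

Thus the first group alone, under the fair allocation, already achieves at least half of the optimum. The proof in Section 6 is this calculation for $N$ groups.

## 3 Formal model and related work

### 3.1 Model detail

We use the model of [4]. There are $N$ groups. Group $i$ has a random demand $C_i\ge0$ with distribution function $F_i$ and mean $0<\mu_i<\infty$. Given a budget $R>0$, an *allocation* is a vector $\mathbf v\in[0,\infty)^N$ with $\sum_i v_i=R$. In particular, the whole budget must be spent.

With $x$ units of resource, group $i$ has expected use and probability of service

$$u_i(x)=\mathbb E\min(C_i,x),\qquad q_i(x)=\frac{u_i(x)}{\mu_i}.$$

The utilization of $\mathbf v$ is $U(\mathbf v)=\sum_i u_i(v_i)$. The allocation is *$\alpha$-fair*, for $\alpha\in[0,1]$, if $|q_i(v_i)-q_j(v_j)|\le\alpha$ for all $i,j$. The Price of Fairness is

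$$\mathrm{PoF}(\alpha)=\frac{\max\{U(\mathbf v):\mathbf v\text{ is an allocation}\}}{\max\{U(\mathbf w):\mathbf w\text{ is an }\alpha\text{-fair allocation}\}}.$$

To prove $\mathrm{PoF}(\alpha)\le\rho$, it suffices to exhibit, for each allocation $\mathbf v$, an $\alpha$-fair allocation $\mathbf w$ with $U(\mathbf v)\le\rho\,U(\mathbf w)$.

Taking expectations in $\min(C_i,x)=\int_0^x\mathbf 1\{s<C_i\}\,ds$ gives the standard identity

$$u_i(x)=\int_0^x P(C_i>s)\,ds. \tag{1}$$

The integrand lies in $[0,1]$ and is nonincreasing. Hence $u_i$ is continuous, nondecreasing and concave, with $u_i(0)=0$ and $u_i(x)\to\mu_i$ as $x\to\infty$.

### 3.2 Related work

The closest work is [4], from which we keep two ideas. The first is that a perfectly fair allocation gives the heaviest-tailed group at least $R/N$, which is their Lemma 6. We rederive it, and our contribution to Theorem 3 is the comparison that replaces the rest of their analysis. The second is to obtain the bound $1/\alpha$ by lowering every service probability to at most $\alpha$ and then spending what is left.

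Mettanant and Fakcharoenphol [6] analyze the *mean-weighted* allocation $v_i=R\mu_i/\sum_j\mu_j$ in the same model. They show directly that it is fair and optimal for constant demands, and nearly so for demands with thin lower tails. We use this allocation in Section 5. Maximizing utilization also amounts to minimizing total expected shortfall, a problem whose solution by a common quantile is known in actuarial science [3]. The optimality statement in Theorem 2 is in substance a special case of that solution.

Bertsimas, Farias and Trichakis [1] and Cao, Ding and Granot [2] bound the price of proportional and max-min fairness over convex utility sets. Their max-min criterion measures each player against the most that player could obtain. Here each group is measured against its mean demand, which is a different constraint.

## 4 PoF bounded by $1/\alpha$ for arbitrary distributions

The proof of this bound in [4] caps the service probabilities and then runs a four-step procedure to spend the leftover budget. A single continuous parameter does both jobs.

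**Theorem 1.** *For arbitrary demand distributions and $0<\alpha\le1$, we have $\mathrm{PoF}(\alpha)\le1/\alpha$.*

*Proof.* Let $M_i=\sup\{s:P(C_i>s)>0\}\in(0,\infty]$. If $\sum_iM_i\le R$, an allocation giving each group at least $M_i$ serves everyone, so the PoF is $1$. Assume therefore that $\sum_iM_i>R$.

Set $q_i(\infty)=1$. By (1), $q_i$ is a continuous, strictly increasing bijection from $[0,M_i]$ onto $[0,1]$. Let $r_i$ be its inverse, which is also continuous and increasing. Given an allocation $\mathbf v$, define

$$w_i(t)=r_i\big(\min\{1,\;t+\alpha q_i(v_i)\}\big),\qquad 0\le t\le1.$$

Then $w_i(0)\le v_i$ and $w_i(1)=M_i$. The continuous map $t\mapsto\sum_iw_i(t)$ from $[0,1]$ to $[0,\infty]$ therefore takes the value $R$ at some $t$. Let $\mathbf w$ be the resulting allocation.

Every $q_i(w_i)$ lies in $[t,t+\alpha]$, so $\mathbf w$ is $\alpha$-fair. Also $q_i(w_i)\ge\alpha q_i(v_i)$. Multiplying by $\mu_i$ and summing gives $U(\mathbf w)\ge\alpha U(\mathbf v)$. ∎

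With $\alpha=0$, the same construction shows that a $0$-fair allocation always exists. The $\alpha$-fair allocations thus form a nonempty compact set, and both maxima in the definition of the PoF are attained.

## 5 PoF equal to 1 for rescaled distributions

If the distributions differ only in scale, all groups share one concave service curve, and the theorem becomes the equality case of Jensen's inequality.

**Theorem 2.** *Suppose that $F_i(x)=F_j(x\mu_j/\mu_i)$ for all $i,j$ and all $x\ge0$. Then the mean-weighted allocation is $0$-fair and maximizes utilization, so $\mathrm{PoF}(\alpha)=1$ for every $\alpha$.*

*If the distributions also have positive densities on $(0,\infty)$, this allocation is the only maximizer, and $F_i(x)=F_j(y)$ implies $q_i(x)=q_j(y)$.*

*Proof.* The hypothesis says that the variables $C_i/\mu_i$ have a common distribution function $G$. Hence $q_i(x)=g(x/\mu_i)$, where $g(z)=\int_0^z(1-G(s))\,ds$ is concave. Put $Z=\sum_i\mu_i$. By Jensen's inequality, every allocation satisfies

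$$U(\mathbf v)=Z\sum_i\frac{\mu_i}{Z}\,g\!\left(\frac{v_i}{\mu_i}\right)\le Z\,g\!\left(\frac RZ\right).$$

The allocation $v_i=R\mu_i/Z$ attains equality, and it gives every group the same service probability $g(R/Z)$.

If the densities are positive, $G$ is strictly increasing on $[0,\infty)$. Then $g$ is strictly concave, so equality forces all the ratios $v_i/\mu_i$ to agree. Finally, $F_i(x)=F_j(y)$ reads $G(x/\mu_i)=G(y/\mu_j)$. This gives $x/\mu_i=y/\mu_j$, and so $q_i(x)=q_j(y)$. ∎

The theorem covers exponential distributions and Weibull distributions with a common shape parameter, the two families treated in [4].

## 6 PoF bounded by $N$ for power law distributions

We now turn to the main theorem. As in [4], group $i$ has the Lomax distribution

$$P(C_i>x)=(1+x)^{-b_i},\qquad b_i>1,\qquad \mu_i=\frac1{b_i-1}.$$

### 6.1 Proof of the upper bound

**Theorem 3.** *For $N$ groups with power law demands, any exponents $b_i>1$, any budget $R>0$ and any $\alpha\in[0,1]$,*

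$$\mathrm{PoF}(\alpha)\le N.$$

*In particular, $\mathrm{PoF}(\alpha)\le NH_N$.*

*Proof.* Number the groups so that $b_1$ is the smallest exponent. By (1),

$$u_i(x)=\int_0^x(1+s)^{-b_i}\,ds\le u_1(x),\qquad q_i(x)=1-(1+x)^{-(b_i-1)}.$$

Put $w_i=e^{t/(b_i-1)}-1$. As $t$ runs over $[0,\infty)$, the sum $\sum_iw_i$ rises continuously from $0$ to $\infty$, so we can choose $t$ to make it equal $R$. Every $q_i(w_i)$ equals $1-e^{-t}$, so $\mathbf w$ is $\alpha$-fair for every $\alpha$. Its largest coordinate is $w_1$, so $w_1\ge R/N$.

Since $u_1$ is concave and increasing, every allocation $\mathbf v$ satisfies

$$U(\mathbf v)\le\sum_i u_1(v_i)\le N\,u_1(R/N)\le N\,u_1(w_1)\le N\,U(\mathbf w).\qquad ∎$$

### 6.2 The bound is tight

The last inequality above discards every group but one. In the worst case this costs nothing, because fairness can force almost the whole budget into a single group.

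**Theorem 4.** *For every $N$, the supremum of $\mathrm{PoF}(0)$ over power law instances with $N$ groups and integer budgets is exactly $N$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, fix $R$ and $0<\varepsilon<1$. Take $b_1=1+\varepsilon^2$, and $b_i=1+\varepsilon$ for $i\ge2$.

In any $0$-fair allocation $\mathbf w$, each $i\ge2$ satisfies $1+w_i=(1+w_1)^{\varepsilon}\le(1+R)^\varepsilon$. Since $u_1(x)\le\ln(1+x)$ and $u_i(x)\le x$,

$$U(\mathbf w)\le\ln(1+R)+(N-1)\big((1+R)^\varepsilon-1\big).$$

The equal split has utilization at least $N\int_0^{R/N}(1+s)^{-1-\varepsilon}\,ds$. Letting $\varepsilon\to0$ gives

$$\liminf_{\varepsilon\to0}\mathrm{PoF}(0)\ge\frac{N\ln(1+R/N)}{\ln(1+R)}.$$

The right side tends to $N$ as $R\to\infty$ through the integers. ∎

These instances combine exponents very close to $1$ with very large budgets. They do not conflict with the numerical experiments in [4], where values near $1.1$ were common.

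## 7 Conclusion

All three upper bounds of Donahue and Kleinberg can be proved without first characterizing the optimal allocation. For power laws, comparing every group with the heaviest-tailed one removes the KKT analysis and both forms of L'Hôpital's rule. It also removes the factor $H_N$ and gives the exact worst case for perfect fairness.

For power laws and $\alpha>0$, Theorems 1 and 3 together give $\mathrm{PoF}(\alpha)\le\min\{N,1/\alpha\}$. We leave open the exact worst case as a function of both $N$ and $\alpha$.

## References

[1] D. Bertsimas, V. F. Farias and N. Trichakis. The price of fairness. *Operations Research* 59(1):17–31, 2011.

[2] Y. Cao, Y. Ding and D. Granot. Tight bounds for the price of fairness. arXiv:2311.18339.

[3] J. Dhaene, A. Tsanakas, E. A. Valdez and S. Vanduffel. Optimal capital allocation principles. *Journal of Risk and Insurance* 79(1):1–28, 2012.

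[4] K. Donahue and J. Kleinberg. Fairness and utilization in allocating resources with uncertain demand. In *Proceedings of FAT\* '20*, 658–668, 2020. arXiv:1906.09050.

[5] H. Elzayn, S. Jabbari, C. Jung, M. Kearns, S. Neel, A. Roth and Z. Schutzman. Fair algorithms for learning in allocation problems. In *Proceedings of FAT\* '19*, 170–179, 2019. arXiv:1808.10549.

[6] V. Mettanant and J. Fakcharoenphol. Fair resource allocation for demands with sharp lower tail inequalities. arXiv:2101.12403, 2021.
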